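\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{Near-Optimal Anonymous Independent Reward Schemes\\
for Arbitrary Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content platform posts one reward function for all agents and wants the
largest total quality that its budget can buy in expectation. Chen, Tang, Wang,
Xiao and Yang compute the optimal such anonymous independent reward scheme
(AIRS) when the costs of the finitely many types are multiples of a single
convex function. We give an efficient approximation scheme for arbitrary
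nondecreasing, left-continuous costs, with no convexity, separability or
ordering of types. For explicit piecewise linear costs, it finds a
$(1-\epsilon)$-optimal AIRS in time $2^{\poly(1/\epsilon)}$ times a polynomial in
the input length. For other costs it uses value and inverse queries and a bound
on the size of useful rewards. The budget and incentive constraints hold
exactly. As in the original formulation, the platform selects among best
responses and may prescribe mixed ones; our solution has at most one type that
mixes. Unless P${}={}$NP, there is no fully polynomial approximation scheme even
for convex costs, no approximation scheme for non-monotone costs, and no
$m^{1-\eta}$-approximation for $m$ types and fixed $\eta>0$ if mixing is
forbidden.
\end{abstract}

\section{Introduction}

Video sites, question-and-answer forums and other user-generated content
platforms pay their contributors to raise the quality of what they post. The
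money is limited, and the platform does not know what a given level of quality
costs a given contributor. A natural solution is to publish a single table that
converts quality into reward. Chen, Tang, Wang, Xiao and Yang~\cite{chen} call
this an \emph{anonymous independent reward scheme} (AIRS). They ask for the AIRS
that maximizes expected total quality under a budget on expected total reward.

Their main result covers costs of the form $c(x)h(t)$, where $x$ is the quality,
$t$ is the type and $c$ is convex. In that case the problem reduces to a convex
program with a fast algorithm~\cite[Theorems~1 and~4]{chen}. The product form
ranks the agents: whoever finds one improvement cheaper finds every improvement
cheaper. Many populations cannot be ranked in this way. A hobbyist may make a
short clip more cheaply than a studio, while the studio makes a documentary more
cheaply. Convexity is also restrictive, since it rules out set-up costs such as
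buying equipment.

In this paper we remove both assumptions. Each of the $m$ types has its own
nondecreasing, left-continuous cost function. These functions may cross any
number of times, jump, or become infinite. We keep the rest of the model: the
budget holds in expectation, and the platform chooses a distribution over the
best responses of each type. The best ratio we know of for this problem is
$\frac12$, which comes from extending the analysis of linear rewards
in~\cite[Theorem~6]{chen}.

Our main result (Theorem~\ref{thm:main}) achieves the ratio $1-\epsilon$ with
\[
2^{\poly(1/\epsilon)}\cdot m\log(2m)\cdot\Lambda^3
\]
arithmetic operations and queries to the costs and their inverses. Here
$\Lambda$ is the logarithm of a normalized bound on useful rewards, which is
given to the algorithm. Such a bound exists whenever the optimum is finite, and
we supply one for convex costs and for piecewise linear costs. In the latter
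case we obtain an efficient polynomial-time approximation scheme (EPTAS). The
dependence on $\epsilon$ is far from practical, and for convex costs of product
form the algorithm of~\cite{chen} remains the better one.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:relax} shows that
the incentive constraints can be replaced by a penalty charged to the budget.
Section~\ref{sec:alg} splits the penalized problem into small independent pieces
and gives the algorithm.

Section~\ref{sec:hard} proves three limits, assuming P${}\ne{}$NP. The
dependence on $1/\epsilon$ cannot be made polynomial, even for convex costs.
Without monotonicity there is no approximation scheme. If no type may mix, the
problem cannot be approximated within $m^{1-\eta}$ for any fixed $\eta>0$,
although our algorithm needs only one mixing type. Section~\ref{sec:other}
compares our output with schemes that are not an AIRS.

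\subsection{Related Work}

The closest work is~\cite{chen}. Besides the results above, it proves
NP-hardness for a non-convex cost by a reduction from Subset Sum. That reduction
requires agents to break ties toward the highest quality, and it does not rule
out good approximation.

Xiao et al.~\cite{xiao} study a common contract without a budget. They prove
hardness in general and give a dynamic program under increasing differences.
Immorlica, Wu and Lucier~\cite{iwl} characterize optimal procurement under an
ex-post budget for convex, supermodular costs. Balkanski and
Hartline~\cite{bh} treat Bayesian budgeted procurement with binary actions.
Araujo, Parra and Vieira~\cite{apv} analyze screening without single crossing
for structured one-dimensional types.

Our algorithm is closest in technique to that of Chawla, Rezvan, Teng and
Tzamos~\cite{crtt} for pricing totally ordered items. We borrow their idea of
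optimizing widely separated price scales independently, and we create the gaps
between scales by shifting~\cite{hm}. Their objective is revenue, there is no
budget, and the exponent of their running time grows with $1/\epsilon$.

Discounting prices in order to repair approximate incentive constraints is an
idea attributed to Nisan~\cite{chk}; see also~\cite{mp}. Its analogue for
contracts mixes in a linear contract~\cite{drt}. These arguments control the
difference between value and payment. We must control the two separately, and
Lemma~\ref{lem:repair} does so by choosing the linear term to exhaust the
budget. Our reductions build on the Vertex Cover reduction for envy-free
pricing~\cite{guruswami} and the Independent Set reduction for assortment
optimization~\cite{aouad}.

\section{Preliminaries}\label{sec:prelim}

There are $n$ agents, a budget $B>0$, and a set $[m]=\{1,\dots,m\}$ of types.
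The \emph{weight} $f_k>0$ is the expected number of agents of type $k$, so
$\sum_k f_k=n$. Let $f_{\min}=\min_k f_k$. An agent of type $k$ incurs cost
$c_k(x)\in[0,\infty]$ to produce quality $x\ge0$, and $c_k(0)=0$.

\begin{definition}
The costs are \emph{monotone} if every $c_k$ is nondecreasing, is
left-continuous, and tends to infinity. In that case we put, for $\gamma\ge0$,
\[
q_k(\gamma)=\max\{x:c_k(x)\le\gamma\},\qquad q(\gamma)=\max_k q_k(\gamma).
\]
\end{definition}

The last requirement only excludes types that can produce unlimited quality at
bounded cost. Costs are monotone everywhere except in
Theorem~\ref{thm:nonmono}. A \emph{query} returns $c_k(x)$ or $q_k(\gamma)$.

An AIRS is a function $R:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The platform
chooses $R$ and a distribution $G_k$ of qualities for each type. The design
problem of~\cite{chen}, with general costs, is
\begin{equation}\label{P1}\tag{P1}
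\begin{aligned}
\OPT=\sup_{R,G}\quad&\sum_k f_k\,\mathbb E_{x\sim G_k}[x]\\
\text{s.t.}\quad&G_k\text{ is concentrated on }
 \arg\max_{y\ge0}\{R(y)-c_k(y)\},\quad k\in[m],\\
&\sum_k f_k\,\mathbb E_{x\sim G_k}[R(x)]\le B.
\end{aligned}
\end{equation}
The objective is called the \emph{gross product}. Since quality $0$ is free,
every best response $x$ of type $k$ satisfies $c_k(x)\le R(x)$.

A large reward can be paid with a small probability, so the budget alone does
not bound the rewards. An algorithm that only makes queries has to be told how
far to look.

\begin{definition}
For $\delta\in(0,1)$, a number $C\ge B/(\delta f_{\min})$ is a
\emph{$\delta$-cap} if $q(\gamma)/\gamma\le(1+\delta)\,q(C)/C$ for all
$\gamma\ge C$.
\end{definition}

Lemma~\ref{lem:cap} will show that every instance with finite optimum has a
$\delta$-cap.

\section{The Near-Optimal AIRS}\label{sec:relax}

Best responses are unstable: a tiny change in $R$ can move a type to a very
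different quality and break the budget. We therefore work with solutions that
may violate the incentive constraints, and we measure the violation by one
number.

An \emph{offer} is a pair $(x,r)\in\mathbb R_{\ge0}^2$ of a quality and a
reward. A \emph{menu} $M$ is a finite set of offers containing the \emph{null}
offer $(0,0)$. A \emph{plan} on $M$ gives each type $k$ a distribution $\pi_k$
over the offers whose cost to that type is finite. Let
$u_k=\max_{(x,r)\in M}\{r-c_k(x)\}\ge0$, and define
\[
V=\sum_k f_k\mathbb E_{\pi_k}[x],\quad
P=\sum_k f_k\mathbb E_{\pi_k}[r],\quad
K=\sum_k f_k\mathbb E_{\pi_k}[c_k(x)],\quad
U=\sum_k f_ku_k.
\]
These are the product, the payment, the cost, and the best attainable utility.
The \emph{regret} of the plan is
\[
\rho=U-(P-K)\ge0.
\]
It is zero exactly when every type uses only its best offers.

\begin{lemma}\label{lem:menu}
A zero-regret plan on $M$ with $P\le B$ yields a feasible solution of \ref{P1}
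with the same qualities and the step function
$R(y)=\max\{r:(x,r)\in M,\ x\le y\}$. Conversely, a feasible solution with finite
gross product yields a zero-regret plan with the same product and payment.
\end{lemma}

\begin{proof}
If $(x,r)$ attains $R(y)$, then $R(y)-c_k(y)\le r-c_k(x)\le u_k$. If type $k$
uses $(x,r)$, then $u_k=r-c_k(x)\le R(x)-c_k(x)\le u_k$. Hence $x$ is a best
response and $R(x)=r$.

For the converse, recall that the mean of an integrable random vector lies in
the convex hull of any set on which the vector is concentrated. So the mean of
$(x,R(x))$ under $G_k$ is a finite convex combination of pairs $(x,R(x))$ with
$x$ a best response of type $k$. These pairs, over all $k$, together with the
null offer, form the menu.
\end{proof}

The next lemma removes regret. It discounts all rewards by a fixed factor and
then raises a linear bonus until the budget is used up.

\begin{lemma}\label{lem:repair}
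Let $0<a<1$, and suppose that a plan on $M$ satisfies $V>0$ and
\[
(1-a)\,(P+\rho/a)\le B.
\]
Then for some $b\ge0$ the menu $M_b=\{(x,(1-a)r+bx):(x,r)\in M\}$ has a
zero-regret plan with payment $B$ and product at least $(1-a)V$. In this plan at
most one type mixes, and it mixes between two offers. Given $M$ and $a$, the
plan is found with $O(m|M|\log(2m|M|))$ operations and queries.
\end{lemma}

\begin{proof}
Take any $b\ge0$ and any zero-regret plan on $M_b$, with product $V'$, payment
$P'$ and cost $K'$. It gives the agents at least as much utility as the original
choices would give in $M_b$, so
\begin{equation}\label{eq:opt}
P'-K'\ge(1-a)P+bV-K.
\end{equation}
In the menu $M$ the new choices would be paid $(P'-bV')/(1-a)$, so
\[
\frac{P'-bV'}{1-a}-K'\le U=\rho+P-K.
\]
Subtracting this from \eqref{eq:opt} and multiplying by $1-a$ gives
$bV'-aP'\ge(1-a)(bV-aP-\rho)$. By the hypothesis,
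\begin{equation}\label{eq:key}
b\,\bigl(V'-(1-a)V\bigr)\ge a\,(P'-B).
\end{equation}

We now construct a continuous path of zero-regret plans. For a fixed type, the
utility of each offer of finite cost is an affine function of $b$, and distinct
offers give distinct functions. So the best offer is unique except at finitely
many breakpoints. Start at $b=0$ with the offers that are best for all small
$b>0$, and increase $b$. At each positive breakpoint, hold $b$ fixed and move
the affected types, one at a time, from their old best offer to their new one by
shifting probability continuously.

The payment $P'$ is continuous along this path. It starts at no more than $B$ by
\eqref{eq:key}, and it tends to infinity by \eqref{eq:opt}. Stop at the last
point with $P'\le B$; there $P'=B$. If $b>0$ at this point, \eqref{eq:key} gives
$V'\ge(1-a)V$. If $b=0$, the points just after it have the same product, $b>0$
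and $P'>B$, and \eqref{eq:key} gives the same conclusion.

To find the point, compute the $m$ upper envelopes and sort their at most $m|M|$
breakpoints. The payment is affine on each resulting piece of the path.
\end{proof}

\begin{corollary}\label{cor:fb}
Suppose the types follow finitely supported mixed actions with total product $V$
and total cost $K$. If $K\le B$, then $V\le2\,\OPT$. If $K\le2B$, then
$V\le3\,\OPT$.
\end{corollary}

\begin{proof}
Offer each of these qualities with reward $0$. Then $P=U=0$ and $\rho=K$. Apply
Lemma~\ref{lem:repair} with $a=\frac12$ or $a=\frac23$, and then
Lemma~\ref{lem:menu}.
\end{proof}

With zero initial rewards the repaired rewards are proportional to quality, so
the case $a=\frac12$ is a version of~\cite[Theorem~6]{chen}. We will instead use
a small $a$ and a carefully chosen menu. First we settle the existence of caps.

\begin{lemma}\label{lem:cap}
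Let $\delta\in(0,1)$.
\begin{enumerate}
\item A $\delta$-cap exists if and only if $\OPT<\infty$.
\item If all costs are convex, then $B/(\delta f_{\min})$ is a $\delta$-cap.
\item Suppose all data are rational and each cost is listed as finitely many
linear pieces, with jumps and a final infinite piece allowed. Then a
$\delta$-cap can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $C_0=B/(\delta f_{\min})$.

(1) For $\gamma\ge C_0$, let a type $k$ with $q_k(\gamma)=q(\gamma)$ produce this
quality with probability $B/(\gamma f_k)$, and let nothing else be produced.
Corollary~\ref{cor:fb} gives $Bq(\gamma)/\gamma\le2\,\OPT$. If $\OPT<\infty$, we
can therefore choose $C\ge C_0$ that maximizes $q(\gamma)/\gamma$ on
$[C_0,\infty)$ up to a factor $1+\delta$. Conversely, a cap gives
\begin{equation}\label{eq:growth}
x\le q(C)+2c_k(x)\,q(C)/C\qquad\text{whenever }c_k(x)<\infty .
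\end{equation}
A feasible solution has total cost at most $B$, so $\OPT<\infty$.

(2) For $\gamma\ge C_0$, convexity and $c_k(0)=0$ give
$c_k(q_k(\gamma)C_0/\gamma)\le C_0$. Hence
$q_k(\gamma)/\gamma\le q_k(C_0)/C_0$.

(3) From the input we can read off $C_1\ge C_0$ such that
$q_k(\gamma)=s_k\gamma+d_k$ with $s_k\ge0$ for all $k$ and all $\gamma\ge C_1$.
If $d_k\ge0$, the ratio $q_k(\gamma)/\gamma$ is nonincreasing there. If $d_k<0$,
then $s_k>0$, and the ratio lies in $[(1-\delta/2)s_k,s_k]$ once
$\gamma\ge2|d_k|/(\delta s_k)$. Take $C$ to be the largest of $C_1$ and these
thresholds, and use $(1+\delta)(1-\delta/2)\ge1$.
\end{proof}

\section{Solution Characterization and Algorithm}\label{sec:alg}

Fix $\epsilon\in(0,1)$, put
\[
\theta=1/\lceil40/\epsilon\rceil,\qquad\delta=\theta^2,
\]
and let $C$ be a $\delta$-cap. By Lemma~\ref{lem:repair}, it is enough to find a
plan of nearly optimal product whose \emph{penalized payment}
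$Q=P+\rho/\theta$ is at most $(1+O(\theta))B$. We show that such a plan can be
assembled from a short list of small menus.

\subsection{Solution Characterization}

Define the reward \emph{levels} $r_i=(\delta B/n)(1+\delta)^i$ for $i\ge0$. Let
$L\ge1$ be the least index with $r_L\ge C$, and let
\[
\Gamma=\{0\}\cup\{q_k(r_i):k\in[m],\ 0\le i\le L\}.
\]
To compare qualities with rewards we use the value $W$ of the linear program
\begin{equation}\label{P2}\tag{P2}
\max_{z\ge0}\ \sum_{k}\sum_{i=0}^L f_kz_{ki}q_k(r_i)
\quad\text{s.t.}\quad
\sum_{k}\sum_{i=0}^L f_kz_{ki}r_i\le2B,\qquad
\sum_{i=0}^L z_{ki}\le1\ \ (k\in[m]).
\end{equation}
Corollary~\ref{cor:fb} gives $W\le3\,\OPT$. A single variable
$z_{kL}=B/(f_kr_L)$ gives $W\ge Bq(r_L)/r_L$. If $W=0$, then $q(C)=0$, and
$\OPT=0$ by \eqref{eq:growth}. So assume $W>0$ and put $p=B/W$. Then
$px\le r_L$ for all $x\in\Gamma$.

\begin{lemma}\label{lem:price}
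Suppose the types follow finitely supported mixed actions, and each action costs
its user at most $r_L$. Then the total product $V$ and total cost $K$ satisfy
$pV\le\max\{B,K\}$.
\end{lemma}

\begin{proof}
If $K>B$, multiply the probabilities of all positive qualities by $B/K$. So we
may assume $K\le B$. Replace each action $x$ of type $k$ by $q_k(r_i)\ge x$,
where $i$ is least with $c_k(x)\le r_i$. Then
$r_i\le(1+\delta)c_k(x)+r_0$. Since $(1+\delta)B+nr_0\le2B$, the result is
feasible for \ref{P2}. Thus $V\le W$.
\end{proof}

We first remove the rewards above the cap.

\begin{lemma}\label{lem:trunc}
For every feasible solution of \ref{P1} with gross product $V^*$, there is a plan
with
\[
V_0\ge(1-\delta)V^*,\qquad P_0\le B,\qquad U_0\le B,\qquad\rho_0\le2\delta B,
\]
in which every non-null offer is used, and $c_k(x)\le r\le C$ whenever type $k$
uses $(x,r)$.
\end{lemma}

\begin{proof}
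Start from the zero-regret plan of Lemma~\ref{lem:menu}. It has $U\le P\le B$,
and $c_k(x)\le r$ whenever type $k$ uses $(x,r)$. Let $P^\circ$ and $V^\circ$ be
the payment and product due to offers with $r>C$. A used offer has $x\le q(r)$,
so $V^\circ\le(1+\delta)P^\circ q(C)/C$. Type $k$ uses these offers with
probability at most $B/(Cf_k)\le\delta$. Delete them and move their probability
to the null offer.

Let type $j$ minimize $c_j(q(C))$, and add the offer $(q(C),c_j(q(C)))$. Its
reward is at most $C$, and it gives no type positive utility. Let type $j$ take
it with probability $P^\circ/(Cf_j)\le\delta$ and otherwise follow its current
distribution. The payment is still at most $B$, and the product is at least
\[
(1-\delta)(V^*-V^\circ)+P^\circ q(C)/C\ge(1-\delta)V^*.
\]
No $u_k$ has increased. Each type obtains its original utility with probability
at least $1-2\delta$, and utility $0$ otherwise. So the regret is at most
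$2\delta B$. Finally, delete the unused non-null offers, which cannot increase
$U$.
\end{proof}

Next we group the levels. Let $s$ be the least integer with
$(1+\delta)^s\ge\delta^{-2}$, and let $\ell=s/\delta$. For a \emph{shift}
$\sigma\in\{0,\dots,1/\delta-1\}$, discard the indices $i\in\{0,\dots,L-1\}$ with
$\lfloor i/s\rfloor\equiv\sigma\pmod{1/\delta}$. The maximal runs of consecutive
remaining indices are the \emph{windows} of $\sigma$. There are at most $L$
windows, each with at most $\ell$ indices. Levels in different windows differ by
a factor of at least $\delta^{-2}$. Summing a geometric series gives the
following property.
\begin{quote}
\emph{Separation.} If at most one level is chosen from each window, and $r$ is
the largest chosen level, then the others sum to at most $2\delta^2r$.
\end{quote}

Qualities cannot simply be rounded to a grid, because a small change in quality
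may change a cost by a large amount. We therefore also keep track of the total
surplus that an offer creates,
\[
S_i(x)=\sum_k f_k\,(r_i-c_k(x))_+ ,
\]
where $y_+=\max\{y,0\}$. This function is nonincreasing in $x$. Put
$\beta=\delta B/L$.

\begin{definition}
Let $I$ be a window and $\mu\in\{\beta,2\beta,\dots,2B\}$. The set $A(I,\mu)$
consists of the offers $(x,r_i)$ such that $i\in I$, $\delta px\le2r_i$, and $x$
is one of the qualities
\begin{align}
&\min\{y\in\Gamma:S_i(y)\le j\delta\mu/\ell\},
 &&j=0,\dots,\ell/\delta,\label{eq:candS}\\
&\min\{y\in\Gamma:py\ge j\delta r_i\},
 &&j=0,\dots,2/\delta^2.\label{eq:candV}
\end{align}
Minima of empty sets are ignored. A \emph{simple menu} for $I$ consists of the
null offer and a subset of $A(I,\mu)$ for some $\mu$.
\end{definition}

The size of $A(I,\mu)$ is at most
$\nu=\ell(\ell/\delta+2/\delta^2+2)=O(\delta^{-5}\log^2(1/\delta))$. This bound
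depends only on $\epsilon$.

\begin{theorem}\label{thm:structure}
For every feasible solution of \ref{P1} with gross product $V^*$, there are a
shift and, for each of its windows $I$, a plan on a simple menu for $I$, such
that
\[
\sum_I V_I\ge(1-\delta)V^*-5\delta W,\qquad
\sum_I P_I\le(1+3\delta)B,\qquad
\sum_I\rho_I\le14\delta B.
\]
\end{theorem}

\begin{proof}
We modify the plan of Lemma~\ref{lem:trunc}, whose cost satisfies
$K_0\le P_0\le B$. When an offer is changed, its users follow it. Offers that
become equal are merged.

\medskip\noindent\emph{Step 1: move the qualities into $\Gamma$.}
Replace each quality $x$ by the least element of $\Gamma$ that is at least $x$.
Suppose type $k$ uses $x$, and $i$ is least with $c_k(x)\le r_i$. Then $i\le L$
and $x\le q_k(r_i)\in\Gamma$. So the new quality exists, and it costs this type
at most $r_i\le(1+\delta)c_k(x)+r_0$. The total cost is now at most
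$K_0+2\delta B$. The payment is unchanged, $V$ has not decreased, and $U$ has not
increased. By Lemma~\ref{lem:price},
\begin{equation}\label{eq:pV}
pV\le(1+2\delta)B.
\end{equation}

\noindent\emph{Step 2: move the rewards onto the levels.}
First raise the reward of each non-null offer $(x,r)$ to
$\hat r=\max\{r,\delta px,r_1\}\in[r_1,r_L]$. By \eqref{eq:pV}, the payment grows
by at most $\delta pV+nr_1\le3\delta B$.

Let $\hat u_k$ be the best utility of type $k$ after this change, and let $y_k$
maximize $\delta py-c_k(y)$ over $y\in\Gamma$. The maximum is nonnegative because
$0\in\Gamma$. The best utility of type $k$ has grown by at most
$r_1+\delta py_k-c_k(y_k)$. Also $c_k(y_k)\le\delta py_k\le r_L$, so
Lemma~\ref{lem:price} applies to the actions $y_k$. If $K'$ is their total cost,
then
\[
\sum_k f_k\bigl(\delta py_k-c_k(y_k)\bigr)\le\delta\max\{B,K'\}-K'\le\delta B.
\]
Therefore
\begin{equation}\label{eq:Uhat}
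\sum_k f_k\hat u_k\le U_0+3\delta B.
\end{equation}

Now lower each $\hat r$ to the level $r_i$ with $r_{i+1}\le\hat r<r_{i+2}$. Then
$0\le i\le L-1$. Since $(1+\delta)^{-2}\ge1-2\delta$, the payment lies in
$[P_0-2\delta B,\,P_0+3\delta B]$. Every non-null offer $(x,r_i)$ satisfies
\begin{equation}\label{eq:slack}
\delta px\le2r_i
\qquad\text{and}\qquad
(1+\delta)r_i-c_k(x)\le\hat u_k\ \text{ for all }k.
\end{equation}

\noindent\emph{Step 3: split into windows.}
At this point $P+pV\le3B$. Each index is discarded by exactly one of the
$1/\delta$ shifts. So for some shift, the offers at discarded levels contribute at
most $3\delta B$ to $P+pV$. Delete them and move their probability to the null
offer. The payment falls by at most $3\delta B$, and the product by at most
$3\delta W$.

For each window $I$, let $M_I$ consist of the null offer and the offers at the
levels of $I$. Define a plan on $M_I$ by keeping the probabilities of its
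non-null offers and putting the rest on the null offer. Products, payments and
costs add up over the windows.

We claim that the best utilities of type $k$ in the menus $M_I$ sum to at most
$\hat u_k$. This is clear if they are all zero. Otherwise, take the highest window
in which the best utility is positive, and let $(x,r_i)$ attain it. The best
utility in each lower window is at most a level of that window. By Separation,
these add up to at most $2\delta^2r_i\le\delta r_i$. The claim now follows from
\eqref{eq:slack}.

By \eqref{eq:Uhat} we get $\sum_I U_I\le U_0+3\delta B$, and so
\[
\sum_I\rho_I\le(U_0+3\delta B)-(P_0-5\delta B)+(K_0+2\delta B)
=\rho_0+10\delta B\le12\delta B.
\]

\noindent\emph{Step 4: make the menus simple.}
Let $\mu_I$ be the least positive multiple of $\beta$ with $\mu_I\ge U_I$. Then
$\sum_I\mu_I\le(1+3\delta)B+L\beta\le2B$.

Consider a non-null offer $(x,r_i)\in M_I$. It satisfies
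$S_i(x)\le U_I\le\mu_I$. Take the quality \eqref{eq:candS} with $\mu=\mu_I$ and
$j=\lceil\ell S_i(x)/(\delta\mu_I)\rceil$, and the quality \eqref{eq:candV} with
$j=\lfloor px/(\delta r_i)\rfloor$. Both values of $j$ are in range, the second by
\eqref{eq:slack}. Both qualities exist and are at most $x$. Let $x'$ be the larger
of the two. Then $(x',r_i)\in A(I,\mu_I)$, and
\[
x-\delta r_i/p\le x'\le x,\qquad S_i(x')\le S_i(x)+\delta\mu_I/\ell .
\]
Replace every such $x$ by $x'$. The menus are now simple. Payments are unchanged
and costs have not increased. The total product has fallen by at most
$\delta\sum_I P_I/p\le2\delta W$.

It remains to bound the growth of $U_I$. For each level $r_i$ present in $M_I$, let
$x_i$ and $x_i'\le x_i$ be the least qualities offered at that level before and
after the replacement. The quality $x_i'$ replaced some $x\ge x_i$, so
$S_i(x_i')\le S_i(x_i)+\delta\mu_I/\ell$. The best utility of type $k$ grows by at
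most
\[
\sum_i\bigl[(r_i-c_k(x_i'))_+-(r_i-c_k(x_i))_+\bigr].
\]
Hence $U_I$ grows by at most $\sum_i(S_i(x_i')-S_i(x_i))\le\delta\mu_I$. The total
regret grows by at most $2\delta B$, and all three bounds follow.
\end{proof}

\subsection{The Algorithm}

For a fixed menu, both $V$ and $Q$ are linear in the plan. Assigning type $k$ to
the offer $(x,r)$ contributes $f_kx$ to $V$ and
\[
f_k\bigl(r+(u_k-r+c_k(x))/\theta\bigr)
\]
to $Q$. So maximizing $V$ under a bound on $Q$ is a fractional multiple-choice
knapsack problem, as is \ref{P2}. Such a problem is solved greedily~\cite{sz}. For
each type, compute the increasing part of the upper concave envelope of its
points (contribution to $Q$, contribution to $V$). Start every type at the left
end of its envelope, and add the segments in order of decreasing slope. One sort
gives the solution for every bound on $Q$.

Algorithm~\ref{alg} divides $J=(1+15\theta)B/\beta$ units of penalized payment
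among the windows. The number $J$ is an integer because $1/\theta$ is.

\begin{algorithm}[htbp]
\caption{A $(1-\epsilon)$-optimal AIRS}\label{alg}
\begin{algorithmic}[1]
\State Compute the levels, $\Gamma$ and $W$. If $W=0$, return $R=0$ and quality
$0$ for all types.
\For{each shift $\sigma$}
\For{each window $I$ of $\sigma$ and each $j\in\{0,\dots,J\}$}
\State $F(I,j)\gets$ the largest product of a plan with $Q\le j\beta$ on a simple
menu for $I$
\Statex\hspace{3em}(or $-\infty$ if there is none)
\EndFor
\State Maximize $\sum_I F(I,j_I)$ subject to $\sum_I j_I\le J$ by dynamic
programming.
\EndFor
\State Let $M$ be the union of the menus selected for the best shift.
\State Apply Lemma~\ref{lem:repair} to $M$ with $a=16\theta$.
\State \textbf{return} the solution of \ref{P1} given by Lemma~\ref{lem:menu}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose the costs are monotone, $\epsilon\in(0,1)$, and we are given a $\delta$-cap
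$C$ for $\delta=\lceil40/\epsilon\rceil^{-2}$. Let $\Lambda=\log_2(nC/B)$.
Algorithm~\ref{alg} returns a feasible solution of \ref{P1} with gross product at
least $(1-\epsilon)\OPT$, using
\[
2^{O(\epsilon^{-10}\log^2(2/\epsilon))}\cdot m\log(2m)\cdot\Lambda^3
\]
arithmetic operations and queries. The reward function is a nondecreasing step
function with $\poly(1/\epsilon)\cdot\Lambda$ steps. At most one type mixes, and it
mixes between two qualities.
\end{theorem}

\begin{proof}
Take the plans of Theorem~\ref{thm:structure} and round each $Q_I$ up to a multiple
of $\beta$. The rounded values sum to at most
\[
(1+3\delta)B+14\theta B+\delta B\le(1+15\theta)B.
\]
So the dynamic program does at least as well as these plans. This holds for every
feasible $V^*$, so the plans selected by the algorithm satisfy
\[
\sum_I V_I\ge(1-\delta)\OPT-5\delta W,\qquad\sum_I Q_I\le(1+15\theta)B.
\]

We combine them into a plan on $M$. Each type draws one offer from each window
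independently. It takes the non-null draw from the highest window, or the null
offer if all draws are null. Then $P\le\sum_I P_I\le2B$, $K\le\sum_I K_I$ and
$U\le\sum_I U_I$.

Let $D=\sum_I P_I-P$ be the payment attached to the draws that are not taken. By
Separation, $D\le2\delta^2P\le4\delta^2B$. Also $\rho\le\sum_I\rho_I+D$, so
\[
Q\le\sum_I Q_I+D/\theta\le(1+16\theta)B.
\]
Every offer $(x,r)$ of a simple menu has $x\le2r/(\delta p)$. So the draws that are
not taken carry product at most $2D/(\delta p)\le8\delta W$. Since $W\le3\,\OPT$,
\[
V\ge(1-\delta)\OPT-13\delta W\ge(1-40\delta)\OPT\ge(1-\theta)\OPT>0.
\]
For $a=16\theta$ we have $(1-a)(P+\rho/a)\le(1-16\theta)Q\le B$.
Lemmas~\ref{lem:repair} and~\ref{lem:menu} now give a feasible solution of the
stated form, with gross product at least
$(1-16\theta)(1-\theta)\OPT\ge(1-\epsilon)\OPT$.

For the running time, $\Lambda\ge\log_2(1/\delta)$ gives $L=O(\Lambda/\delta)$.
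Sorting $\Gamma$ and solving \ref{P2} take $O(mL\log(2mL))$ operations. There are at
most $2L^2/\delta^2$ triples $(\sigma,I,\mu)$. For each triple, $A(I,\mu)$ is found
by at most $\nu$ binary searches in $\Gamma$, each costing $O(m\log(2mL))$. Each of
its at most $2^\nu$ subsets is processed, for all $j$ together, in
$O(m\nu\log(m\nu)+J)$ operations. The dynamic program costs $O(LJ^2)$ per shift,
and $J=O(L/\delta)$. Finally $|M|\le\nu L+1$, which bounds both the number of steps
and the cost of Lemma~\ref{lem:repair}. The sum of these terms is within the stated
bound.
\end{proof}

\begin{corollary}
For convex monotone costs, Theorem~\ref{thm:main} holds with
$\Lambda=O(\log(2n/(\epsilon f_{\min})))$, and no cap has to be supplied. For
monotone piecewise linear costs with explicit rational data, \ref{P1} has an EPTAS:
the bit complexity is $2^{\poly(1/\epsilon)}$ times a polynomial in the input length.
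\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:cap}. In the second case $\Lambda$ and the bit lengths of the
levels are polynomial in the input length and $1/\epsilon$, and queries take
polynomial time. Every other number arises from these through a bounded number of
nested products, quotients and sums of polynomially many terms.
\end{proof}

\section{NP-Hardness}\label{sec:hard}

We first show that convexity alone does not make the exact problem easy. In
contrast to~\cite[Theorem~5]{chen}, the result concerns \ref{P1} itself, with
mixing allowed.

\begin{theorem}\label{thm:convex}
Problem~\ref{P1} is strongly NP-hard, even if all weights are integers and all
costs are convex and piecewise linear with slopes in $[\frac12,2]$. For this class
there is no fully polynomial approximation scheme unless P${}={}$NP. Under the
Exponential Time Hypothesis, no approximation scheme for it runs in time
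$2^{(1/\epsilon)^{o(1)}}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
We reduce from Vertex Cover. Label the vertices by the odd numbers
$1,3,\dots,N-1$, where $N$ is even. Let $E$ be the edge set and $\kappa\le N$ the
target size. Put
\[
w=4N^4,\quad Z=2wN,\quad H=4Z,\quad g=16NHZ,\quad
x_l=2H(l+1),\quad h_l=H-l^2 .
\]
We specify the costs through $v_k(x)=x-c_k(x)$. One \emph{filler} type of weight
$1$ has $v_k=0$. For every other type, $v_k$ starts at the origin, interpolates the
points listed below linearly, and then continues with slope $-1$.
\begin{itemize}
\item The \emph{guard}, type $0$, has weight $g$ and points $(x_l,h_l)$ for
$l=0,\dots,N$.
\item Each vertex $i$ has weight $w$ and the single point $(x_i,h_i+1)$.
\item Each edge $e=\{i,j\}$ with $i<j$ has weight $1$ and points $(x_i,h_i)$ and
$(x_j,h_j)$.
\end{itemize}
Every $v_k$ is concave with slopes in $[-1,\frac12]$, so the costs are as claimed.
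Concavity of $v_0$ also gives $v_e\le v_0$ for each edge $e$. Let $n$ be the total
weight, and put
\[
B=nx_{N+1},\qquad \Pi=gH+w\sum_i(h_i+1)+|E|H .
\]
For a feasible solution with product $V$, payment $P$ and utilities $u_k\ge0$, we
have $V-P=\sum_k f_k(\mathbb E_{G_k}[v_k]-u_k)$. Therefore
\begin{equation}\label{eq:loss}
\Delta:=\Pi-(V-P)\ \ge\ gu_0+w\sum_i u_i+\sum_e\bigl(H-\mathbb E_{G_e}[v_e]\bigr),
\end{equation}
and each term on the right is nonnegative.

Suppose $Y$ is a vertex cover with $|Y|\le\kappa$. Put $\tau_l=h_l$ for
$l\in Y\cup\{0\}$, and $\tau_l=h_l+1$ for the other vertices. Make the offers
$(x_l,x_l-\tau_l)$ for these $l$, and the offer $(B,B)$. The offer at $x_l$ gives
type $k$ utility $v_k(x_l)-\tau_l$, and $(B,B)$ gives negative utility to all but
the filler. Note that $v_i(x_l)\le h_l$ for each vertex $i$ and each $l\ne i$. So
the following choices have zero regret: the guard takes $x_0$, vertex $i$ takes
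$x_i$, and each edge takes the offer of an endpoint in $Y$. Their total payment is
at most $B$. The filler mixes between the null offer and $(B,B)$ so that $P=B$. Now
$\Delta\le w\kappa+|E|N^2\le w(\kappa+\frac14)$, so
\[
\OPT\ge T:=B+\Pi-w(\kappa+\tfrac14).
\]

Conversely, suppose a feasible solution has $V\ge T-w/4$. Then
$\Delta\le w(\kappa+\frac12)\le Z$. Fix an edge $e=\{i,j\}$ with $i<j$. By
\eqref{eq:loss}, it has a best response $x$ with $v_e(x)\ge H-Z>H/2$, which forces
$x>x_0$. Since $R(x)\ge c_e(x)$, every type $k$ satisfies
\begin{equation}\label{eq:envy}
u_k\ge v_k(x)-v_e(x).
\end{equation}
In particular, the function $d=v_0-v_e$ satisfies
$d(x)\le u_0\le Z/g=1/(16NH)$.

The function $d$ is affine between consecutive points $x_l$ and constant after
$x_N$. It vanishes at $x_i$ and $x_j$. At every other $x_l$ with $0\le l\le N$ it is
at least $1$: it is at least $h_l-h_i$ for $l<i$, equals $(l-i)(j-l)$ for $i<l<j$,
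and exceeds $h_l$ for $l>j$. Because $i$ and $j$ are odd, they are not consecutive
and neither is $N$. It follows that $x$ lies within $2H/(16NH)=1/(8N)$ of $x_l$ for
some $l\in\{i,j\}$.

The function $v_l-v_e$ is $2$-Lipschitz and equals $1$ at $x_l$, so \eqref{eq:envy}
gives $u_l\ge1-1/(4N)$. Thus the set $Y$ of vertices with utility at least
$1-1/(4N)$ is a vertex cover. By \eqref{eq:loss},
$w(|Y|-\frac14)\le\Delta\le w(\kappa+\frac12)$, so $|Y|\le\kappa$.

The weights, the budget, the coordinates of all breakpoints and $T$ are integers
bounded by a polynomial in $N$. This proves strong NP-hardness. An approximation
with $\epsilon=w/(8T)\ge1/\poly(N)$ separates the two cases, which rules out a fully
polynomial scheme. Under the Exponential Time Hypothesis, Vertex Cover on $N$
vertices has no $2^{o(N)}$-time algorithm~\cite{ipz}, and the last claim follows.
\end{proof}

Monotonicity was used to lower qualities without raising costs. Without it, the
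reduction of~\cite{guruswami} carries over and rules out an approximation scheme.

\begin{theorem}\label{thm:nonmono}
Suppose each cost is finite on an explicitly listed finite set and need not be
monotone. Then \ref{P1} has no polynomial-time approximation scheme unless
P${}={}$NP.
\end{theorem}

\begin{proof}
Vertex Cover in cubic graphs has no such scheme unless P${}={}$NP~\cite{ak}. Take a
cubic graph on $[N]$ with minimum cover size $\kappa$. Then $N\ge4$, there are
$3N/2$ edges, and $\kappa\ge N/2$. Let $x_i=2+i/N^3$ and $B=3N$. All types have
weight $1$. Vertex $i$ can produce $x_i$ at cost $0$. Edge $\{i,j\}$ can produce
$x_i$ or $x_j$ at cost $1$. A filler can produce $B$ at cost $B$. All other
positive qualities have infinite cost.

Pay $1$ at the qualities of a minimum cover, $B$ at quality $B$, and $0$ elsewhere.
All vertices and edges are willing to produce, and the filler can absorb the rest
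of the budget. Hence $\OPT\ge5N+(B-\kappa-3N/2)=13N/2-\kappa$.

Conversely, given a feasible solution, let $Y=\{i:R(x_i)\ge1\}$, and let $\phi$ be
the number of edges that $Y$ misses. These edges and the filler contribute at most
$0$ to $V-P$. Each other edge and each vertex in $Y$ contributes at most
$1+N^{-2}$, and each other vertex at most $2+N^{-2}$. So
$V\le13N/2+1-(|Y|+\phi)$. Adding an endpoint of each missed edge to $Y$ gives a
cover. If $V\ge(1-\epsilon)\OPT$, its size is at most
$\kappa+13\epsilon N/2+1\le(1+13\epsilon)\kappa+1$. Graphs with $N\le2/\epsilon$ can
be solved by enumeration, so we would obtain an approximation scheme for Vertex
Cover.
\end{proof}

Finally, the one mixing type in Theorem~\ref{thm:main} cannot be dispensed with.
In the \emph{pure} version of \ref{P1}, every $G_k$ must be a point mass. The next
proof adapts the geometric weights of~\cite{aouad}.

\begin{theorem}\label{thm:pure}
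For every fixed $\eta>0$, it is NP-hard to approximate the pure version within a
factor $m^{1-\eta}$, even for monotone step costs. This holds both when the platform
breaks ties and when each type takes its highest best response.
\end{theorem}

\begin{proof}
Take a graph on $[N]$, $N\ge2$, with independence number $\alpha$. Let $x_0=0$ and
$x_l=N^l$ for $l\in[N]$, and call $(x_{l-1},x_l]$ step $l$. Type $0$ has weight $2$
and cost $x_l+\frac12$ on step $l$. Type $i\in[N]$ has weight $N^{-i}$. On step
$l\le i$, its cost is $x_l-1$ if $l$ is a neighbor of $i$, and $x_l$ otherwise. All
remaining positive qualities have infinite cost, and $B=N$. These costs are
monotone. Dividing the weights and $B$ by the total weight gives an equivalent
instance with one agent.

For an independent set $Y$, make the offers $(x_i,x_i)$, $i\in Y$, and use the step
function of Lemma~\ref{lem:menu}. Type $0$ strictly prefers quality $0$. For
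$i\in Y$, the highest best response of type $i$ is $x_i$. Each type $i\in[N]$ is paid
at most $x_i$, so the budget holds. The product is at least $|Y|$.

Conversely, in a pure feasible solution type $0$ produces nothing, since otherwise
its weighted payment exceeds $B$. Therefore $R\le R(0)+x_l+\frac12$ on step $l$. Let
$Y$ be the set of types $i\in[N]$ that choose a quality in step $i$. If $i\in Y$,
that quality is paid at least $R(0)+x_i$. A neighbor $j>i$ gets utility at least
$R(0)+1$ from it, and at most $R(0)+\frac12$ from step $j$. So $Y$ is independent.
Each type in $Y$ contributes at most $1$ to the product, and each other type in
$[N]$ at most $1/N$. The product is at most $|Y|+1$.

Thus the pure optimum lies in $[\alpha,\alpha+1]$, and $m=N+1$. Approximating
$\alpha$ within $N^{1-\eta'}$ is NP-hard for every $\eta'>0$~\cite{zuckerman}, which
proves the theorem.
\end{proof}

\section{Comparison with Other Schemes}\label{sec:other}

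A general reward scheme gives each agent a nonnegative reward that may depend on her
identity and on everyone's quality. The guarantee of Theorem~\ref{thm:main}
transfers to this larger class as follows.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, consider a Bayes--Nash equilibrium
of a general scheme with expected payment at most $B$ and gross product $V$.
Algorithm~\ref{alg} achieves at least $(1-\epsilon)V/2$. If the types are independent
and identically distributed, the scheme is anonymous and the equilibrium is
symmetric, it achieves at least $(1-\epsilon)V$.
\end{corollary}

\begin{proof}
Every agent can produce quality $0$, so the total expected cost is at most $B$. By
\eqref{eq:growth}, $V$ is finite. The convex hull argument of Lemma~\ref{lem:menu},
applied to $(x,c_k(x))$, makes the actions finitely supported without changing $V$
or the cost. Corollary~\ref{cor:fb} then gives $V\le2\,\OPT$.

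The symmetric case uses the averaging argument of~\cite[Theorem~7]{chen}. If some
type can produce $x$, let $R(x)$ be the expected reward for $x$ when the other agents
follow the equilibrium. Otherwise let $R(x)=0$. The equilibrium strategies are best
responses to $R$, and the expected payment is unchanged. So $V\le\OPT$.
\end{proof}

\section{Conclusion}

Convexity and a ranking of the types are not needed to compute a near-optimal AIRS.
For explicit monotone piecewise linear costs, the problem has an EPTAS and, unless
P${}={}$NP, no fully polynomial scheme. The same algorithm handles all monotone costs
when queries and a cap are available. Two questions remain open here. The exponent
$\epsilon^{-10}$ has not been optimized, and we do not know the right one. We also do
not know how well the problem can be approximated when the budget must hold for
every realization of the types.

\end{document}
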